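# Thresholds for Strong Surrogate Duality in Random Zero-One Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** For convex constraints, strong surrogate duality is characterized by a closed cone condition. For zero-one programs, that condition gives no information. We study the random multidimensional knapsack problem with $n$ variables and a fixed number $m\ge2$ of constraints, all with positive limiting dual prices. The profits are uniform on $[0,1]$, and the weights are uniform on $\{1,\dots,W\}$, where $W=n^{\omega+o(1)}$ and $\omega>0$. For most capacity vectors, with probability tending to one, the least number of surrogate constraints that closes the duality gap exactly is $1$ if $\omega<1/m$, is $2$ if $1/m<\omega<1$, and is $m$ if $\omega>1$. The first transition is governed by a Diophantine condition on the Lagrange multiplier, and it occurs at $\omega=1/(2m-2)$ when the capacities are equal. For $m\ge3$, two surrogate constraints cease to suffice at a sharp threshold, an explicit constant times $n/\ln^2 n$.

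**Keywords** surrogate duality · zero-one programming · multidimensional knapsack · regularity condition · phase transition

**Mathematics Subject Classification** 90C09 · 90C46 · 60C05

## 1 Introduction

A surrogate constraint is a nonnegative combination of the constraints of an optimization problem. Glover [1] introduced it for zero-one programming, and relaxations with several surrogate constraints go back to [2,3]. The basic question is whether the multipliers can be chosen so that the relaxation keeps the optimal value. For convex constraints, sufficient conditions were given in [4,5], and Suzuki and Kuroiwa [6] found a constraint qualification that is both necessary and sufficient.

Less is known in the original zero-one setting. There are general criteria and comparisons with the Lagrangian bound [3,7], as well as computational studies [8,9]. For random programs, the gap of the linear relaxation has been analyzed in detail [10–14]. To our knowledge, however, it has not been determined when the surrogate duality gap of such a program vanishes.

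In this paper, we answer this question for the random multidimensional knapsack problem, apart from certain critical ranges. The number $m\ge2$ of constraints is fixed, and all limiting dual prices are positive. Profits are uniform on $[0,1]$, and weights are uniform on $\{1,\dots,W\}$, with $W=n^{\omega+o(1)}$ and $0<\omega<\infty$. The following statements hold with probability tending to one.

- One surrogate constraint closes the gap if the Lagrange multiplier satisfies no short approximate integer relation. It cannot do so if such a relation exists with a margin of an arbitrarily small power of $n$. The resulting threshold is $\omega=1/m$ for most capacity vectors, and $\omega=1/(2m-2)$ for equal capacities (Theorems 4.1 and 4.2).
- Let $m\ge3$. Two explicit surrogate constraints close the gap if $W\le(1-\varepsilon)W^*$, and no two do so if $W\ge(1+\varepsilon)W^*$, where
$$W^*=\frac{2\pi^2\rho\,\lambda_1^*}{3(m^2-4)}\cdot\frac{n}{\ln^2 n}.$$
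Here $\lambda_1^*$ is the smallest limiting dual price, and $\rho$ is the limiting density of the reduced costs at zero. Above a constant multiple of $W^*$, no fewer than $m$ surrogate constraints suffice (Theorem 5.1).

The Lagrange duality gap is positive throughout these ranges.

The paper proceeds as follows. Section 2 describes the model and its linear relaxation. Section 3 determines which slack vectors are attained by nearly optimal points. Sections 4 and 5 treat one and several surrogate constraints, respectively. Section 6 compares the results with earlier ones.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\mathbf 1$ for the all-ones vector. Consider
$$\text{(P)}\qquad \max\{f\cdot x\mid x\in\{0,1\}^n,\ Ax\le b\},$$
where $A$ has columns $a_1,\dots,a_n\in\mathbb Z^m$ and $b\in\mathbb Z^m$. The slack vector of $x$ is $\sigma(x):=b-Ax$.

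**Definition 2.1** The *surrogate number* $\nu$ of (P) is the least $k\ge1$ for which there are $\mu^1,\dots,\mu^k\in\mathbb R^m_+$ such that
$$\max\{f\cdot x\mid x\in\{0,1\}^n,\ \mu^i\cdot\sigma(x)\ge0\ (i=1,\dots,k)\}$$
equals the optimal value of (P).

Thus $\nu\le m$, and $\nu=1$ is the usual strong surrogate duality. We fix $m\ge2$, let $n\to\infty$, and make the following assumptions.

- **(H1)** The $f_i$ are uniform on $[0,1]$, the entries of $A$ are uniform on $\{1,\dots,W\}$, and all are independent.
- **(H2)** $\ln W/\ln n\to\omega\in(0,\infty)$.
- **(H3)** For a fixed vector $\lambda^*$ with positive coordinates,
$$\frac b{nW}\to\beta:=\int_{[0,1]^m}\alpha\,(1-\lambda^*\cdot\alpha)_+\,d\alpha .$$

For example, (H3) allows $\beta=\beta_0\mathbf 1$ for every $\beta_0\in(0,1/2)$. We number the rows so that $\lambda_1^*\le\dots\le\lambda_m^*$, and put
$$\rho:=\operatorname{vol}\{\alpha\in[0,1]^m\mid\lambda^*\cdot\alpha<1\},\qquad \gamma:=\frac3{2\pi^2\rho},\qquad L:=\ln n,\qquad U:=\frac{L^2}n .$$
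The vector $b$ is deterministic, except where we explicitly draw it, uniformly and independently of $(f,A)$, from
$$\mathcal B:=\{b\in\mathbb Z^m\mid \|b/(nW)-\beta\|\le1/L\}.$$

"Whp" means with probability tending to one. A statement that holds whp for every sequence satisfying (H3) holds uniformly over $b\in\mathcal B$, as one sees by taking the worst $b$ for each $n$. The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line. We always take $n$ sufficiently large.

Besides standard concentration inequalities, we use two facts from [15].

- Halfspaces of $\mathbb R^m$ cut out at most $(N+1)^{m+1}$ subsets of an $N$-point set.
- In fixed dimension, consider $n$ independent identically distributed points. With probability at least $1-n^Ce^{-cn\eta^2}$, every intersection of two halfspaces has empirical frequency within $\eta$ of its probability.

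Put $\alpha_i:=a_i/W$. Let $\lambda$ be the lexicographically smallest minimizer on $\mathbb R^m_+$ of the Lagrangian dual function
$$\Phi(\mu):=\mu\cdot b/W+\sum_i(f_i-\mu\cdot\alpha_i)_+ .$$
Then $\Phi(\lambda)$ is also the value of the linear relaxation. Define
$$r_i:=f_i-\lambda\cdot\alpha_i,\qquad \bar x_i:=1_{\{r_i>0\}},\qquad E(x):=\sum_i|r_i|\,|x_i-\bar x_i|.$$
For every $x\in\{0,1\}^n$, feasible or not,
$$\ell(x):=\Phi(\lambda)-f\cdot x=E(x)+\lambda\cdot\sigma(x)/W. \tag{1}$$
The Lagrange duality gap is $\Delta:=\min\{\ell(x)\mid\sigma(x)\ge0\}$. A system of surrogate constraints closes the gap exactly when all its zero-one solutions satisfy $\ell(x)\ge\Delta$.

The next lemma quantifies the convergence of the multipliers; compare [12,16].

**Lemma 2.1** *There are a constant $C_0$ and a deterministic ball $D$ of radius $C_0L/\sqrt n$, whose center tends to $\lambda^*$, such that whp:*

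*(i) $\lambda\in D$, and the coordinates of $\lambda$ are linearly independent over $\mathbb Q$;*

*(ii) $B:=\{i\mid r_i=0\}$ indexes exactly $m$ columns, these are linearly independent, and $\sigma(\bar x)\in\sum_{i\in B}[0,1]\,a_i$;*

*(iii) at most $3L^3$ indices satisfy $0<|r_i|\le L^3/n$.*

*If $b_1=\dots=b_m$, the center of $D$ can be taken to be a multiple of $\mathbf 1$.*

*Proof* Almost surely, no $m+1$ of the equations $f_i=\mu\cdot\alpha_i$ have a common solution. For any $m$-set $B'$ of independent columns, let $\lambda(B')$ solve the corresponding equations. Given these columns, $\lambda(B')$ has density at most $|\det(\alpha_i)_{i\in B'}|\le m^{m/2}$. Its coordinates are therefore almost surely independent over $\mathbb Q$.

Given $\lambda(B')$, the other indices satisfy $|f_i-\lambda(B')\cdot\alpha_i|\le L^3/n$ independently, each with probability at most $2L^3/n$. By Chernoff's inequality, whp at most $3L^3$ do so, for every $B'$. It remains to prove $\lambda\in D$ and (ii).

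Since $\Phi(\lambda)\le\Phi(0)\le n$, the vector $\lambda$ lies in a fixed cube $[0,C]^m$, which we choose to contain $\lambda^*$. On this cube put
$$\beta_W(\mu):=\mathbb E[\alpha_11_{\{f_1>\mu\cdot\alpha_1\}}]=\mathbb E[\alpha_1(1-\mu\cdot\alpha_1)_+].$$
Then $\beta_W(\lambda^*)\to\beta$, and
$$(\beta_W(\mu)-\beta_W(\mu'))\cdot(\mu'-\mu)\ge c|\mu-\mu'|^2. \tag{2}$$
Indeed, the left side is the expectation of a nonnegative quantity, which equals $((\mu-\mu')\cdot\alpha_1)^2$ when $\alpha_1$ lies in a sufficiently small fixed cube at the origin.

Let $x^*$ solve the linear relaxation, and put $s:=(b-Ax^*)/(nW)$. Then $s\ge0$, $\lambda\cdot s=0$, and $x^*=\bar x$ outside $B$. Write each coordinate of $\alpha_i$ as the integral of the indicators of its level sets. The uniform deviation bound then gives, whp,
$$|b/(nW)-s-\beta_W(\lambda)|\le2L/\sqrt n.$$
By (2), $c|\lambda-\lambda^*|^2\le-s\cdot\lambda^*+o(1)$. Hence $\lambda\to\lambda^*$, so $\lambda$ is positive and $s=0$.

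By (2) again, the set of $\mu$ in the cube with $|b/(nW)-\beta_W(\mu)|\le2L/\sqrt n$ has diameter $O(L/\sqrt n)$. This gives $D$. For equal capacities, the set is invariant under permutations of coordinates, which gives the last assertion.

Finally, if the columns in $B$ did not span $\mathbb R^m$, then $\Phi$ would be affine, hence constant, on a segment centered at $\lambda$. This contradicts the choice of $\lambda$. Together with $s=0$, this proves (ii). □

We call an instance *regular* if (i)–(iii) hold. Its *core* is the list of pairs
$$(e_i,v_i):=(n|r_i|/L,\ \operatorname{sign}(r_i)\,a_i)\qquad\text{for }0<|r_i|\le L^3/n .$$
For $J\subset B$, put $t_J:=\sigma(\bar x)-\sum_{i\in J}a_i$. This vector lies in $Q:=\mathbb Z^m\cap[-mW,mW]^m$. If $E(x)\le L^3/n$, then $x$ differs from $\bar x$ only on some $J\subset B$ and on the core. With $y_i:=|x_i-\bar x_i|$, we have
$$\sigma(x)=t_J+\sum_{\rm core}y_iv_i,\qquad E(x)=\frac Ln\sum_{\rm core}e_iy_i,\qquad \|\sigma(x)\|\le4L^3W. \tag{3}$$

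In the *reference model* $\mathbb P_0$, we independently choose $\lambda$ uniformly from $D$, $t$ uniformly from $Q$, and $n-m$ items $(f_i,a_i)$ as in (H1). The core is formed from these items and $\lambda$.

**Lemma 2.2** *(i) For any measurable set $\mathcal E$ of triples, the probability that the instance is regular and $(\lambda,t_J,\mathrm{core})\in\mathcal E$ for some $J\subset B$ is at most $CL^m\mathbb P_0(\mathcal E)$.*

*(ii) If $b$ is drawn from $\mathcal B$, the probability that the instance is regular and $\lambda$ lies in a given Borel set $F$ is at most $CL^m\operatorname{vol}(F)$.*

*Proof* (i) Fix candidates for $B$ and $J$, and define all quantities from $\lambda(B)$, whether or not it is optimal. Condition on the items in $B$, with $\lambda(B)\in D$, and on the indices and data of a core of size at most $3L^3$. Then $t_J$ is a fixed vector minus a sum of at least $n/2$ independent vectors $a_i1_{\{r_i>0\}}$.

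The law of each summand dominates a constant multiple of the uniform law on $\{1,\dots,W_0\}^m$, where $W_0=\lfloor cW\rfloor$. Viewing these laws as mixtures, at least $cn$ summands are uniform, except with probability $e^{-cn}$. A sum of $N$ uniform variables on $\{1,\dots,W_0\}$ has atoms at most $C/(W_0\sqrt N)$: apply the Berry–Esseen theorem to $N-1$ of them, and then add the last. Thus the conditional atoms of $t_J$ are at most $Cn^{-m/2}W^{-m}$.

The density of $\lambda(B)$ is bounded, so this pair $(B,J)$ contributes at most
$$C\operatorname{vol}(D)\,n^{-m/2}W^{-m}|Q|\,\mathbb P_0(\mathcal E)\le CL^mn^{-m}\mathbb P_0(\mathcal E).$$
There are at most $(2n)^m$ pairs.

(ii) For fixed $B$, we have $\mathbb P(\lambda(B)\in F)\le C\operatorname{vol}(F)$. Given all items, the probability that $t_\emptyset\in Q$ is at most $|Q|/|\mathcal B|\le C(L/n)^m$. Sum over $B$. □

We also need Dirichlet's pigeonhole argument.

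**Lemma 2.3** *Let $\mu^1,\dots,\mu^k\in\mathbb R^d$ satisfy $\|\mu^i\|_1\le1$, and let $0<\delta\le R$. At least $R^d(\delta/(2R))^k$ points $z\in\mathbb Z^d$ satisfy $\|z\|\le R$ and $|\mu^i\cdot z|\le\delta$ for all $i$.*

*Proof* On $\{0,\dots,\lfloor R\rfloor\}^d$, the values of each form are covered by at most $2R/\delta$ intervals of length $\delta$. Take a largest class of points sharing all $k$ intervals, and subtract one of its members from each. □

## 3 Slack Vectors of Nearly Optimal Points

In this section, we show that reaching a polyhedral set of $W^mn^{-\kappa}$ slack vectors costs $E(x)\approx\gamma\kappa^2U$. Since surrogate multipliers may depend on the instance, the upper bound must hold for all such sets simultaneously.

The following lemma provides this uniformity. Its proof combines sequential exposure of subset sums, in the spirit of Lueker [17], with the Fourier method used in [14,18]. Let $h(p):=-p\ln p-(1-p)\ln(1-p)$.

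**Lemma 3.1** *For $M\ge1$ and $\varepsilon\in(0,1/2)$, there are $\delta,c>0$ with the following property for large $n$. Let $2M\le W\le n^M$ and $L/M\le N\le ML$. Let $v_1,\dots,v_N\in\mathbb Z^m\cap[-W,W]^m$ be independent and identically distributed, with*
$$\mathbb P(v_1=a)\le MW^{-m}\ \text{ for all }a,\qquad \mathbb P(v_1=a)\ge W^{-m}/M\ \text{ on }\{1,\dots,\lfloor W/M\rfloor\}^m .$$
*Let $\mathcal T$ be a fixed family of at most $n^M$ nonempty subsets of $\mathbb Z^m\cap[-MW,MW]^m$. With probability at least $1-n^{-c}$, for all $T\in\mathcal T$, $w\in[0,1]^N$ and $p\in[\varepsilon,1-\varepsilon]^N$ satisfying*
$$\Big|\sum p_iv_i\Big|\le\delta NW,\qquad \sum h(p_i)\ge\ln\frac{W^m}{|T|}+\varepsilon N,$$
*there is $y\in\{0,1\}^N$ with $\sum y_iv_i\in T$ and $w\cdot y\le w\cdot p+\varepsilon N$.*

*Proof* Put $u_i:=v_i/W$ and $G:=W^{-1}\mathbb Z^m$. Give each point of $G$ measure $W^{-m}$, so that $u_i$ has density at most $M$. Frequencies $\xi$ range over the torus $\Xi=[-\pi W,\pi W]^m$. For $\varphi(\xi):=\mathbb Ee^{\mathrm i\xi\cdot u_1}$, we have
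$$\int_\Xi|\varphi|^2\le(2\pi)^mM,\qquad \mathbb E(1-\cos\xi\cdot u_1)\ge c\min\{1,|\xi|^2\}. \tag{4}$$
The first bound follows from Parseval's identity. The second follows from the lower bound on the atoms and the elementary estimate
$$\left|\frac{\sin(W_0x/2)}{W_0\sin(x/2)}\right|\le1-c\min\{1,W_0^2x^2\}\qquad(|x|\le\pi,\ W_0\ge2).$$
Partition the indices into fixed sets $I,I',K$, with $|I|=\lfloor\varepsilon N/8\rfloor$ and $|I'|=\lfloor\sqrt L\rfloor$.

*Step 1: a uniform Fourier bound.* We show that, with probability at least $1-n^{-c}$,
$$Z(\xi):=\sum_{i\in I}(1-\cos\xi\cdot u_i)\ge cL\min\{1,|\xi|^2\}\qquad\text{for all }\xi\in\Xi. \tag{5}$$
By (4) and Hoeffding's inequality, the least eigenvalue of $\sum_Iu_iu_i^{\mathsf T}$ is at least $cL$ with the required probability. This proves (5) for $|\xi|\le1/\sqrt m$.

Let $\tau>0$ be small. The function $Z$ is $\sqrt m|I|$-Lipschitz. If $Z\le\tau|I|$ at a point with $|\xi|\ge1/\sqrt m$, then $Z\le2\tau|I|$ on a ball of radius $\tau/\sqrt m$ in $\Xi':=\{|\xi|\ge1/(2\sqrt m)\}$. By Markov's inequality, it suffices to show
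$$\int_{\Xi'}\mathbb P(Z(\xi)\le2\tau|I|)\,d\xi\le n^{-c}. \tag{6}$$

Write $\exp(-(1-\cos x)/\tau)=\sum_{j\in\mathbb Z}k_je^{\mathrm ijx}$. Here $k_j\ge0$, $\sum k_j=1$, and $k_0\to0$ as $\tau\to0$. Put $\psi(\xi):=\sum_{j\ne0}k_j|\varphi(j\xi)|$. Multiplication by $j\ne0$ preserves measure on $\Xi$, so $\int\psi^2\le(2\pi)^mM$.

The set $\{\psi>k_0\}$ therefore has measure bounded independently of $n$. On it, the integrand in (6) is at most $n^{-c}$ for small $\tau$, by (4) and Hoeffding's inequality. Elsewhere, the exponential Markov inequality bounds the integrand by $(2e^2k_0)^{|I|}$, which is at most $n^{-Mm-1}$ for small $\tau$. This proves (6), and hence (5).

*Step 2: reduction to fixed data.* Under (5), the least eigenvalue of $\Gamma_0:=\sum_{i\le N}u_iu_i^{\mathsf T}$ is at least $cL$. Replace $p_i$ by
$$p_i-u_i\cdot\Gamma_0^{-1}\sum_jp_ju_j.$$
This changes each coordinate by at most $C\delta$ and makes $\sum p_iu_i=0$. Then round $p$ and $w$ to multiples of $1/N$. For sufficiently small $\delta$, the new data satisfy $|\sum p_iu_i|\le\sqrt m$ and
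$$p\in[\varepsilon/2,1-\varepsilon/2]^N,\qquad \sum_Kh(p_i)\ge\ln(W^m/|T|)+\varepsilon N/2. \tag{7}$$
It is enough to prove the conclusion for the new data with error $\varepsilon N/2$.

There are only $\exp(O(L\ln L))$ rounded triples $(p,w,T)$. Fix one satisfying (7). We show that the event
$$\text{(5) holds},\qquad \Big|\sum p_iu_i\Big|\le\sqrt m,\qquad\text{the conclusion fails}$$
has probability at most $\exp(-cL^{3/2})$. A union bound then finishes the proof. Note that (5) gives a constant $c_1>0$ such that
$$\varphi_I(\xi):=\prod_{i\in I}(1-p_i+p_ie^{\mathrm i\xi\cdot u_i})\quad\text{satisfies}\quad|\varphi_I(\xi)|\le e^{-c_1L\min\{1,|\xi|^2\}}. \tag{8}$$

*Step 3: spreading the subset sums.* Choose $q\in(0,1)$ so small that
$$\pi(p):=p^{1+q}+(1-p)^{1+q}\le e^{-q(h(p)-\varepsilon/2)}\qquad\text{on }[\varepsilon/2,1-\varepsilon/2].$$
Put $\eta:=qc_1/3$, and number $K$ as $1,\dots,|K|$. Let $g_0$ be the uniform density on $-T/W$, and define
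$$g_j:=(1-p_j)g_{j-1}+p_jg_{j-1}(\cdot-u_j),\qquad Y_j:=\int_Gg_j^{1+q}.$$
By (7), $Y_0\prod_K\pi(p_j)\le1$. By convexity, $Y_j\le Y_{j-1}\le2\pi(p_j)Y_{j-1}$. The inequality $(s+t)^{1+q}\le(s+t)(s^q+t^q)$ also gives $Y_j\le\pi(p_j)Y_{j-1}+R_j$, where
$$R_j:=\int_Gg_{j-1}(x)\big[g_{j-1}(x-u_j)^q+g_{j-1}(x+u_j)^q\big]\,dx .$$

Given $u_1,\dots,u_{j-1}$, the mean of $g_{j-1}(x\pm u_j)$ is at most $M$. By Jensen's inequality, the conditional mean of $R_j$ is at most $2M$. Thus the probability that $R_j>n^\eta$ for at least $\sqrt L$ indices is at most
$$2^N(2Mn^{-\eta})^{\sqrt L}\le e^{-cL^{3/2}}.$$
Outside this event, the two recursions yield $Y_{|K|}\le2^{\sqrt L}(1+Nn^\eta)\le n^{2\eta}$.

Keep the $u_i$ fixed. Let $y_i$ be independent Bernoulli variables with means $p_i$, and let $X_0$ be independent of them with density $g_0$. Then $X:=X_0+\sum_Ky_iu_i$ has density $g_{|K|}$. By the Markov and Chebyshev inequalities, the event
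$$\Omega:\quad g_{|K|}(X)\le n^{c_1},\qquad \Big|X-\sum_Kp_iu_i\Big|\le C\sqrt L,\qquad \sum_Kw_i(y_i-p_i)\le C\sqrt L$$
has probability at least $1/2$. Put $g^\circ(x):=W^m\mathbb P(X=x,\Omega)$. Then $1/2\le\int g^\circ\le1$ and $\int(g^\circ)^2\le n^{c_1}$.

*Step 4: covering almost all of the unit cube.* Let $F$ be the convolution of $g^\circ$ with the law of $\sum_Iy_iu_i$. Split its Fourier inversion formula as $F=F_1+F_2$, according to $|\xi|\le1$ and $|\xi|>1$. By (8) and Parseval's identity, $\int F_2^2\le n^{-c_1}$.

The sum $\sum_Iy_iu_i$ has mean $\bar u:=\sum_Ip_iu_i$ and a covariance matrix $\Gamma$ with eigenvalues in $[cL,CL]$. For $|\xi|\le L^{-2/5}$, Taylor expansion gives
$$\varphi_I(\xi)=\exp(\mathrm i\xi\cdot\bar u-\xi\cdot\Gamma\xi/2)\,(1+O(L^{-1/5})).$$
For $L^{-2/5}<|\xi|\le1$, (8) gives $|\varphi_I|\le e^{-c_1L^{1/5}}$. Therefore $F_1$ is the convolution of $g^\circ$ with a kernel that is uniformly within $o(L^{-m/2})$ of the Gaussian density with parameters $(\bar u,\Gamma)$.

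The condition $|\sum p_iu_i|\le\sqrt m$ implies
$$\Big|\sum_{K\cup I}p_iu_i\Big|\le\sqrt m\,(1+\sqrt L). \tag{9}$$
Under (9), we have $|x-x'-\bar u|\le C\sqrt L$ whenever $\|x\|\le1$ and $g^\circ(x')>0$. Thus $F_1(x)\ge cL^{-m/2}$ for $\|x\|\le1$. Consequently $\{x\in G\mid\|x\|\le1,\ F(x)=0\}$ has measure at most $CL^mn^{-c_1}$.

*Step 5: hitting the target.* The function $F$, the conditions (5) and (9), and the exceptional event of Step 3 do not involve the $u_j$ with $j\in I'$. The conditional probability that $F(-u_j)=0$ for all $j\in I'$ is therefore at most
$$(CL^mn^{-c_1})^{|I'|}\le e^{-cL^{3/2}}.$$
If $F(-u_j)>0$, some outcome in $\Omega$ satisfies $\sum_{K\cup I}y_iv_i+v_j\in T$. Set $y_j=1$, and set the other coordinates in $I'$ to zero. Then
$$w\cdot y\le w\cdot p+C\sqrt L+|I|+1\le w\cdot p+\varepsilon N/2 ,$$
as required. □

**Definition 3.1** A set $T\subset\mathbb Z^m\cap[-3W,3W]^m$ is *simple* if it is the set of integer solutions of at most $4m$ real linear inequalities.

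**Proposition 3.1** *Assume (H1)–(H3), and fix $\kappa,\kappa_0>0$.*

*(i) Let $\kappa<\kappa_0$. Let $T(\mu)\subset\mathbb Z^m$, $\mu\in D$, be a deterministic measurable family with $|T(\mu)|\le W^mn^{-\kappa_0}$. Whp no $x\in\{0,1\}^n$ satisfies $\sigma(x)\in T(\lambda)$ and $E(x)\le\gamma\kappa^2U$.*

*(ii) Let $\kappa>\kappa_0$. Whp, for every simple set $T$ with $|T|\ge W^mn^{-\kappa_0}$, some $x\in\{0,1\}^n$ satisfies $\sigma(x)\in T$ and $E(x)\le\gamma\kappa^2U$.*

*Proof* By Lemmas 2.1 and 2.2, it suffices to prove the corresponding statements about (3) in the reference model, with failure probability $n^{-c}$ uniformly in $\lambda\in D$.

Given $\alpha_i$, the density of $r_i$ at $u$ is $1_{\{0\le u+\lambda\cdot\alpha_i\le1\}}$. Uniformly for $|u|\le L^3/n$, this indicator differs from $1_{\{\lambda^*\cdot\alpha_i<1\}}$ with probability $o(1)$. Hence, for fixed bounded integrable $\psi$,
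$$\mathbb E\sum_{\rm core}\psi(e_i)=\Big(2\rho\int_0^\infty\psi+o(1)\Big)L,\qquad \mathbb E\sum_{\rm core}\psi(e_i)\frac{v_i}W=o(L). \tag{10}$$
In the second formula, the contributions of the two signs cancel. Both sums consist of independent bounded terms, one for each item, with total variance $O(L)$. By Bernstein's inequality, a deviation of any fixed positive multiple of $L$ has probability at most $n^{-c}$.

For $\kappa_1>0$, put $\theta:=\rho\pi^2/(3\kappa_1)$ and $p(s):=(1+e^{\theta s})^{-1}$. We have $h(p(s))=\ln(1+e^{-\theta s})+\theta sp(s)$, and each of these two terms has integral $\pi^2/(12\theta)$. Therefore
$$2\rho\int_0^\infty\ln(1+e^{-\theta s})\,ds=\frac{\kappa_1}2=\theta\gamma\kappa_1^2,\quad 2\rho\int_0^\infty sp(s)\,ds=\gamma\kappa_1^2,\quad 2\rho\int_0^\infty h(p(s))\,ds=\kappa_1. \tag{11}$$

(i) Take $\kappa_1=\kappa$. With probability at least $1-n^{-c}$, the number of $y$ with $\sum e_iy_i\le\gamma\kappa^2L$ is at most
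$$e^{\theta\gamma\kappa^2L}\prod_{\rm core}(1+e^{-\theta e_i})\le n^{(\kappa+\kappa_0)/2}.$$
Since $t$ is independent and uniform on $Q$, each such $y$ satisfies $t+\sum y_iv_i\in T(\lambda)$ with probability at most $n^{-\kappa_0}$. A union bound proves (i).

(ii) Take $\kappa_1\in(\kappa_0,\kappa)$, and choose $R\ge1$ with $2\rho\int_0^Rh(p(s))\,ds>\kappa_0$. Use the $N$ items with $e_i\le R$, and put $p_i:=p(e_i)$ and $w_i:=e_i/R$. By (10) and (11), there is $\eta>0$ such that, for every fixed $\delta>0$, with probability at least $1-n^{-c}$,
$$\rho RL\le N\le3\rho RL,\quad \sum h(p_i)\ge(\kappa_0+\eta)L,\quad \sum e_ip_i\le(\gamma\kappa^2-\eta)L,\quad \Big|\sum p_iv_i\Big|\le\delta NW.$$

Given only the set of these indices, the $v_i$ are independent and identically distributed. Their atoms are at most $W^{-m}/\rho$. The atom at a positive vector $a\in\{1,\dots,W\}^m$ with $\lambda\cdot a\le W/2$ is at least $W^{-m}/2$. Moreover, there are only $n^{O(1)}$ sets $T-t$ with $T$ simple and $t\in Q$.

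Apply Lemma 3.1 to the nonempty sets in this family, with $\varepsilon\le\min\{p(R),\eta/(3\rho R^2)\}$. Each set $T-t$ of the required size contains a sum $\sum y_iv_i$ with $\sum e_iy_i\le\gamma\kappa^2L$. Changing the corresponding coordinates of $\bar x$ gives $x$. □

**Corollary 3.1** *Assume (H1)–(H3), and put $\bar\omega:=\min\{\omega,1\}$. For every $\varepsilon>0$, whp $|\Delta/U-\gamma m^2\bar\omega^2|\le\varepsilon$.*

*Proof* The simple set $\{0,\dots,\lfloor W/n\rfloor\}^m$ has $W^mn^{-m\bar\omega+o(1)}$ points, and $\lambda\cdot\sigma/W=O(1/n)$ on it. Proposition 3.1 (ii) and (1) give the upper bound.

In particular, $\Delta\le L^3/n$. By (1), an optimal $x$ then satisfies $0\le\sigma_j(x)\le CWL^3/n$ for all $j$. This box also has $W^mn^{-m\bar\omega+o(1)}$ integer points. Since $\Delta\ge E(x)$, Proposition 3.1 (i) gives the lower bound. □

## 4 Threshold for Surrogate Duality with One Constraint

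In this section, we show that strong surrogate duality depends on an arithmetic property of the Lagrange multiplier.

**Definition 4.1** The *Diophantine index* of $\mu\in\mathbb R^m$ is
$$d(\mu):=\frac1W\min_{\sigma\in\mathbb Z^m\setminus\{0\}}\max\{\|\sigma\|,\ n|\mu\cdot\sigma|\}.$$

**Theorem 4.1** *Assume (H1)–(H3), and fix $\eta>0$. Whp both of the following implications hold.*

*(i) If $d(\lambda)\ge L^4$, then $\nu=1$. Moreover, every optimal solution of the knapsack problem with the single constraint $\lambda\cdot\sigma(x)\ge0$ solves (P).*

*(ii) If $d(\lambda)\le n^{-\eta}$, then $\nu\ge2$.*

*Proof* (i) An optimal solution $x$ of the knapsack problem has $\ell(x)\le\Delta\le L^3/n$. Both terms in (1) are nonnegative. Thus $n|\lambda\cdot\sigma(x)|\le L^3W$, and $\|\sigma(x)\|\le4L^3W$ by (3). Since $d(\lambda)\ge L^4$, we obtain $\sigma(x)=0$. Hence $x$ is feasible, and therefore optimal, for (P).

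(ii) We may assume $\eta<\omega$. Consider the symmetric set
$$T_0:=\{\sigma\in\mathbb Z^m\mid\|\sigma\|\le W,\ |\lambda\cdot\sigma|\le W/n\}.$$
It contains at least $n^\eta$ multiples of a minimizer in Definition 4.1. By Lemma 2.3, it also has at least $cW^m/n$ points. Use the first bound if $\omega\le1$ and the second if $\omega>1$. In either case, $|T_0|/2\ge W^mn^{-\kappa_0}$ for a constant $\kappa_0\in(0,m\bar\omega)$. Fix $\kappa\in(\kappa_0,m\bar\omega)$.

For any $\mu\in\mathbb R^m_+$, the set $T_0\cap\{\mu\cdot\sigma\ge0\}$ is simple and contains at least half of $T_0$. By Proposition 3.1 (ii) and Corollary 3.1, there is $x$ with
$$\mu\cdot\sigma(x)\ge0,\qquad \ell(x)\le\gamma\kappa^2U+1/n<\Delta .$$
This holds for all $\mu$ simultaneously, so $\nu\ge2$. □

**Theorem 4.2** *Assume (H1)–(H3).*

*(i) If $\omega>1/m$, then whp $\nu\ge2$.*

*(ii) If $\omega<1/m$ and $b$ is drawn from $\mathcal B$, then whp $\nu=1$.*

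*(iii) Suppose $b_1=\dots=b_m$. Then whp $\nu=1$ if $\omega<1/(2m-2)$, and whp $\nu\ge2$ if $\omega>1/(2m-2)$.*

*Proof* (i) Apply Lemma 2.3 to $\lambda/\|\lambda\|_1$, with $R=(4n\|\lambda\|_1)^{1/m}$ and $\delta=R/(n\|\lambda\|_1)$. It gives a nonzero point, so $d(\lambda)\le Cn^{1/m}/W$. Now use Theorem 4.1 (ii).

(ii) Within a fixed bounded neighborhood of $\lambda^*$, the set $\{\mu\mid d(\mu)<L^4\}$ has volume at most
$$\sum_{0<\|\sigma\|<WL^4}\frac{CWL^4}{n\|\sigma\|}\le\frac{C(WL^4)^m}n\le n^{-c}.$$
Use Lemma 2.2 (ii) and Theorem 4.1 (i).

(iii) By Lemma 2.1, whp $\sum_{j<m}|\lambda_j-\lambda_m|\le\varepsilon_n:=CL/\sqrt n$. On the lattice $\{\sigma\in\mathbb Z^m\mid\mathbf 1\cdot\sigma=0\}$, we have
$$\lambda\cdot\sigma=\sum_{j<m}(\lambda_j-\lambda_m)\sigma_j .$$
Apply Lemma 2.3 in dimension $m-1$ to this form divided by $\varepsilon_n$, with $R=(4n\varepsilon_n)^{1/(m-1)}$ and $\delta=R/(n\varepsilon_n)$. This gives
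$$d(\lambda)\le mR/W=n^{1/(2m-2)-\omega+o(1)},$$
and Theorem 4.1 (ii) proves the second assertion.

Now let $\omega<1/(2m-2)$, and consider $0<\|\sigma\|<WL^4$. Since $\varepsilon_nWL^4\to0$, every such $\sigma$ with $\mathbf 1\cdot\sigma\ne0$ satisfies $|\lambda\cdot\sigma|\ge\lambda^*_1/2>WL^4/n$. In the reference model, the probability that some $\sigma$ with $\mathbf 1\cdot\sigma=0$ satisfies $|\lambda\cdot\sigma|<WL^4/n$ is at most
$$\sum_{\substack{\mathbf 1\cdot\sigma=0\\0<\|\sigma\|<WL^4}}\frac{CWL^4}{n\|\sigma\|}\cdot\frac{\sqrt n}L\le W^{m-1}n^{-1/2+o(1)}\le n^{-c}.$$
By Lemma 2.2 (i), whp $d(\lambda)\ge L^4$, and Theorem 4.1 (i) applies. □

**Remark 4.1** By Markov's inequality, (ii) gives $\nu=1$ whp, uniformly over all but a vanishing fraction of $b\in\mathcal B$. This is the meaning of "most capacity vectors". For $m\ge3$, part (iii) shows that some capacities must be excluded.

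## 5 Threshold for Surrogate Duality with Several Constraints

In this section, we show that a second surrogate constraint removes the arithmetic obstruction, up to a second threshold. We begin with a deterministic construction. It adapts to inequalities the classical aggregation of integer equations [19,20]. Irrational coefficients are used in a related way in [21].

Let $\mu\in\mathbb R^m_+$ and $S\subset\{1,\dots,m\}$ with $|S|\ge2$. Put $\mu^-:=\min_S\mu_j$ and $\mu^+:=\max_S\mu_j$. Consider the following $m-|S|+2$ surrogate constraints:
$$\sigma_j\ge0\ \ (j\notin S),\qquad \sum_{j\in S}(\mu_j-\mu^-)\sigma_j\ge0,\qquad \sum_{j\in S}(\mu^+-\mu_j)\sigma_j\ge0. \tag{12}$$

**Proposition 5.1** *Let the $\mu_j$, $j\in S$, be linearly independent over $\mathbb Q$. If $\sigma\in\mathbb Z^m$ satisfies (12) and has a negative coordinate, then $s:=\sum_S\sigma_j\ge1$ and*
$$\mu\cdot\sigma\ge\sum_{j\notin S}\mu_j\sigma_j+\mu^-s\ge\mu^- .$$

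*Proof* The last two constraints say that $\mu^-s\le\sum_S\mu_j\sigma_j\le\mu^+s$. Since $\mu^-<\mu^+$, we have $s\ge0$. If $s=0$, then $\sum_S\mu_j\sigma_j=0$. Hence $\sigma$ vanishes on $S$ and is nonnegative, a contradiction. □

This gives a regularity condition that needs neither convexity nor randomness.

**Corollary 5.1** *Let $X$ be finite, $F:X\to\mathbb R$ and $g:X\to\mathbb Z^m$. Suppose that the problem $v:=\max\{F(x)\mid x\in X,\ g(x)\le0\}$ is feasible. Let $\mu\in\mathbb R^m_+$, and let $q$ be the number of indices $j$ with*
$$\mu_j\le\max_X(F-\mu\cdot g)-v.$$
*Then $q+2$ surrogate constraints suffice to close the duality gap.*

*Proof* Let $S$ consist of the other indices. If $|S|\le2$, keep all the constraints. Otherwise, perturb the $\mu_j$, $j\in S$, to be independent over $\mathbb Q$, preserving the strict inequalities that define $S$. Impose (12) on $\sigma=-g(x)$. Every infeasible solution of this system satisfies $F(x)\le\max_X(F-\mu\cdot g)-\mu^-<v$. □

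For $2\le k<m$, put
$$W_k:=\frac1{\gamma(m^2-k^2)U}=\frac{2\pi^2\rho}{3(m^2-k^2)}\cdot\frac n{\ln^2n}.$$

**Theorem 5.1** *Assume (H1)–(H3). Let $2\le k<m$ and $0<\varepsilon<1$.*

*(i) If $W\le(1-\varepsilon)\lambda^*_{k-1}W_k$, then whp $\nu\le k$. Moreover, whp every optimal solution of the relaxation (12), with $\mu=\lambda$ and $S=\{k-1,\dots,m\}$, solves (P).*

*(ii) If $W\ge(1+\varepsilon)\big(\lambda_1^*+(k-2)\lambda_m^*\big)W_k$, then whp $\nu>k$.*

*In particular, for $m\ge3$ the property $\nu\le2$ has the sharp threshold $W^*=\lambda_1^*W_2$.*

*Proof* (i) Here $W\le n$ and $\omega\le1$. Let $x$ be optimal for the relaxation, so that $\ell(x)\le\Delta\le L^3/n$. Suppose that $\sigma=\sigma(x)$ has a negative coordinate. By Proposition 5.1, (1) and (3),
$$\sigma_1,\dots,\sigma_{k-2},\ s\in[0,CL^3],\qquad \|\sigma\|\le4L^3W. \tag{13}$$

Let $T(\lambda)$ be the set of integer solutions of (12) and (13). We take it to be empty if two coordinates of $\lambda$ coincide. Let $j_-,j_+\in S$ index $\lambda^-$ and $\lambda^+$. Fix $\sigma_1,\dots,\sigma_{k-2}$, the sum $s$, and the $m-k$ coordinates in $S\setminus\{j_-,j_+\}$. Then
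$$0\le\sum_{j\in S}(\lambda_j-\lambda^-)\sigma_j\le(\lambda^+-\lambda^-)s$$
confines $\sigma_{j_+}$ to an interval of length $s$, and $\sigma_{j_-}$ is determined by the sum. Hence
$$|T(\lambda)|\le W^{m-k}n^{o(1)}=W^mn^{-k\omega+o(1)}.$$

For any fixed $\eta>0$, Proposition 3.1 (i) now gives $E(x)\ge(\gamma k^2\omega^2-\eta)U$ whp. Also, $\lambda\cdot\sigma\ge\lambda^-=\lambda^*_{k-1}+o(1)$. Thus
$$\frac{\ell(x)}U\ge\gamma k^2\omega^2-\eta+\frac{\gamma(m^2-k^2)}{1-\varepsilon}-o(1)>\gamma m^2\omega^2+\eta$$
if $\eta$ is small. By Corollary 3.1, this contradicts $\ell(x)\le\Delta$. Therefore $x$ is feasible.

(ii) Here $\omega\ge1$. Put $\tau:=\lambda_1^*+(k-2)\lambda_m^*$ and $H:=\max\{1,\lfloor W/n\rfloor\}$. Since $1/n=o(U)$,
$$\frac1{2n}\le\frac HW\le\frac{\gamma(m^2-k^2)U}{(1+\varepsilon)\tau}. \tag{14}$$
Let $\mu^1,\dots,\mu^k\in\mathbb R^m_+$ be arbitrary. Replacing a zero multiplier only strengthens the relaxation, so we may assume $\|\mu^i\|_1=1$. For a small constant $\delta>0$, to be chosen independently of the multipliers, put
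$$Z:=\{z\in\mathbb Z^m\mid\|z\|\le\delta W,\ |\mu^i\cdot z|\le\delta H\ (i=1,\dots,k)\}.$$
This set is symmetric. By Lemma 2.3 and (14), $|Z|\ge cW^mn^{-k}$. We construct a simple set $T$ with $|T|\ge|Z|/2$ on which
$$\mu^i\cdot\sigma\ge0\quad(i=1,\dots,k),\qquad \lambda\cdot\sigma\le(1+\varepsilon/2)\tau H. \tag{15}$$
Let $\bar\mu$ be the Euclidean projection of $\lambda$ onto the cone generated by the $\mu^i$, and put $\vartheta:=|\lambda-\bar\mu|$.

*Case 1: $\vartheta W\ge2H\|\lambda\|_1$.* The unit vector $u:=(\bar\mu-\lambda)/\vartheta$ satisfies $\mu^i\cdot u\ge0$ for all $i$, and $\lambda\cdot u=-\vartheta$. Put $\sigma^0:=\lceil Wu\rceil+H\mathbf 1$, rounding coordinatewise. Then
$$\mu^i\cdot\sigma^0\ge H,\qquad \lambda\cdot\sigma^0\le-\vartheta W+2H\|\lambda\|_1\le0.$$
Take $T:=\sigma^0+\{z\in Z\mid\lambda\cdot z\le0\}$.

*Case 2: $\vartheta W<2H\|\lambda\|_1$.* Then $\vartheta=o(1)$. Write $\bar\mu=\sum\theta_i\mu^i$ with $\theta_i\ge0$. We have $\sum\theta_i=\|\bar\mu\|_1\le C$ and $\bar\mu_1\ge\lambda_1^*/2$. Thus one multiplier, say $\mu^1$, has first coordinate at least $c$.

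For each of $\mu^2,\dots,\mu^{k-1}$, select a coordinate whose value is at least $1/m$. Let $\sigma^0$ equal $H$ on coordinate $1$ and on the selected coordinates, and zero elsewhere. Then
$$\mu^i\cdot\sigma^0\ge cH\ \ (i<k),\qquad \mu^k\cdot\sigma^0\ge0,\qquad \lambda\cdot\sigma^0\le(\tau+o(1))H.$$
For $z\in Z$, we have
$$\lambda\cdot z\le\delta H\sum\theta_i+\vartheta\sqrt m\,\delta W\le C\delta H.$$
For small $\delta$, the set $T:=\sigma^0+\{z\in Z\mid\mu^k\cdot z\ge0\}$ therefore satisfies (15).

In both cases, $T$ lies in $[-3W,3W]^m$ and is defined by $2m+2k+1\le4m$ inequalities. Fix $\kappa>k$. Proposition 3.1 (ii), with (14) and (15), gives a solution $x$ of the $k$ surrogate constraints such that
$$\frac{\ell(x)}U\le\gamma\kappa^2+\frac{1+\varepsilon/2}{1+\varepsilon}\,\gamma(m^2-k^2).$$
For $\kappa$ close to $k$, the right side is a constant smaller than $\gamma m^2$. By Corollary 3.1, $\ell(x)<\Delta$. The events used do not depend on the multipliers, so whp $\nu>k$. □

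**Corollary 5.2** *Assume (H1)–(H3). Whp $\nu=2$ if $1/m<\omega<1$, and whp $\nu=m$ if $\omega>1$. If $\omega<1/m$, then whp $\nu=1$ for most capacity vectors.*

*Proof* Combine Theorem 4.2 with Theorem 5.1 for $k=2$ and $k=m-1$. For $m=2$, use $\nu\le m$ in place of Theorem 5.1. □

**Remark 5.1** Intermediate values of $\nu$ do occur. If $m\ge4$, then $\lambda_1^*W_2<\lambda_2^*W_3$, and whp $\nu=3$ when $(1+\varepsilon)\lambda_1^*W_2\le W\le(1-\varepsilon)\lambda_2^*W_3$.

## 6 Comparisons with Earlier Results

Consider a feasible system of continuous convex constraints $g(x)\le0$ on a closed convex set $X$, and put $B_\mu:=\{x\in X\mid\mu\cdot g(x)\le0\}$. Suzuki and Kuroiwa [6, Proposition 3.1 and Theorem 3.1] show that every upper semicontinuous quasiconvex minimization problem over this system has a surrogate multiplier exactly when $\bigcup_{\mu\ge0}\operatorname{epi}\delta^*_{B_\mu}$ is closed. Here $\delta^*$ denotes the support function.

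For $X=\{0,1\}^n$ there are only finitely many sets $B_\mu$, so this union is closed whether or not duality holds. Theorem 4.1 and Corollary 5.1 supply arithmetic conditions in its place. They involve the objective, and are thus regularity conditions in the terminology of [6]. The example in [6] separating surrogate duality from Lagrange duality is the degenerate constraint $x^2\le0$. In the present model, the separation is typical for $\omega<1/m$.

For integer programs with equality constraints, one aggregated equation suffices [19,20]. Applying this fact to (P) introduces slack variables and retains their $m$ nonnegativity constraints. It does not bound $\nu$, as Theorem 5.1 (ii) confirms.

The scale $\ln^2n/n$ of the Lagrange duality gap goes back to Lueker [10], Goldberg and Marchetti-Spaccamela [11], and Dyer and Frieze [12]. The identity (1), conditioning on an optimal basis, and the counting and use of items with small reduced costs come from this line of work; see also [13]. The closest result for integer weights is due to Borst, Dadush and Mikulincer [14], who bound the gap from above by constructing a point with zero slack. They also allow $m$ to grow, which we do not. These papers do not treat surrogate duality. To exclude every choice of multipliers, we need the uniformity in Proposition 3.1 (ii). To locate $W^*$, we need the constants in its two parts to agree.

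A phase transition controlled by the precision of the data is also known for random number partitioning [22]. There it concerns the existence of a perfect partition. Here Proposition 3.1 gives points with zero slack on both sides of each threshold.

## 7 Conclusion

We have located the thresholds for strong duality with one and with two surrogate constraints in the model (H1)–(H3). The first is determined at the level of the exponent of $W$, and the second up to a factor $1+o(1)$. Table 1 lists the values of $\nu$ that hold whp for $m\ge3$.

| range of the weights | capacities | $\nu$ |
|---|---|---|
| $\omega<1/m$ | most | $1$ |
| $\omega<1/(2m-2)$ | equal | $1$ |
| $\omega>1/m$ and $W\le(1-\varepsilon)\lambda_1^*W_2$ | all | $2$ |
| $\omega>1/(2m-2)$ and $W\le(1-\varepsilon)\lambda_1^*W_2$ | equal | $2$ |
| $W\ge(1+\varepsilon)\lambda_1^*W_2$ | all | at least $3$ |
| $W\ge(1+\varepsilon)(\lambda_1^*+(m-3)\lambda_m^*)W_{m-1}$ | all | $m$ |

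**Table 1**

For $3\le k<m$, Theorem 5.1 determines the threshold for $\nu\le k$ only up to a constant factor. The exact constants, the behavior at the first critical exponent, and the case of growing $m$ are not settled here.
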